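\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand*{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\UiidP}{\mathbb{P}^{\mathrm{iid}}}
\DeclareMathOperator{\UEP}{\mathbb{P}^{\mathrm{exch}}}
\DeclareMathOperator{\UCP}{\mathbb{P}^{\mathrm{conf}}}
\DeclareMathOperator{\vol}{vol}

\title{Testing randomness: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Conformal martingales test online whether a stream of observations is IID.
  Vovk showed that they are efficient:
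  on binary sequences of length $N$,
  they match any test of exchangeability to within a factor of $N$.
  He also showed that the CUSUM and Shiryaev--Roberts procedures built on them are valid:
  with threshold $c$, the long-run frequency of false alarms is at most $1/c$.
  This note gives short self-contained proofs of both results.
  Efficiency follows by looking at the last position where two sequences differ,
  and validity follows from a one-step inequality.
  We also obtain a finite-sample bound on the number of false alarms,
  and we reduce the factor lost against tests of the IID hypothesis from $1.5N^{1.5}$ to $N+1$,
  which is optimal up to an additive constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Most guarantees in machine learning rest on the hypothesis of randomness,
according to which the observations are independent and identically distributed (IID).
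A conformal martingale tests this hypothesis
by turning the observations into p-values and betting against their uniformity.
Vovk's paper \cite{Vovk:2019} establishes two properties of this method.
\begin{itemize}
\item
  \textbf{Validity.}
  If the data is IID,
  the conformal CUSUM and Shiryaev--Roberts procedures with threshold $c$
  raise alarms with asymptotic frequency at most $1/c$
  \cite[Proposition~4.3 and Corollary~4.5]{Vovk:2019}.
\item
  \textbf{Efficiency.}
  For every $E\subseteq\{0,1\}^N$,
  \[
    \UEP(E)\le\UCP(E)\le N\UEP(E)
  \]
  \cite[Proposition~6.2]{Vovk:2019}.
  Here $\UEP(E)$ is the largest probability of $E$ under an exchangeable distribution,
  and $\UCP(E)$ is the initial capital that a conformal martingale needs in order to reach 1 on $E$.
\end{itemize}
No statement in \cite{Vovk:2019} is labelled a theorem.
We regard efficiency as its main result,
but validity has the more delicate proof, and we reprove both at full strength.

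Section~\ref{sec:martingales} contains the definitions and the only lemma that we need,
the uniformity of conformal p-values.
This lemma is well known and is quoted in \cite{Vovk:2019} without proof.
We prove it, so that no part of the work is left to a citation.

Section~\ref{sec:SR} is about validity.
The original proof inserts artificial alarms,
classifies the intervals between alarms as fast or slow,
applies optional sampling conditionally,
and uses the martingale strong law of large numbers for each class.
We replace all of this by a one-step inequality,
which covers the two procedures at once.

Section~\ref{sec:probability}, which is independent of Section~\ref{sec:SR}, is about efficiency.
The original proof designs a betting strategy for each sequence in $E$,
multiplies out its gains, and adds the strategies together.
We observe instead that the p-values and the number of 1s determine the data.
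Both inequalities then follow from the uniformity lemma, and no gains have to be computed.
The two appendices contain complements that the main proofs do not use.

Conformal testing is treated at length in the monograph \cite{Vovk/etal:book},
and the bound on the frequency of false alarms is discussed again in \cite[Section~2]{Vovk/etal:2024}.
The theory of e-detectors \cite{Shin/etal:2024,Ramdas:2026}
bounds the mean time to a false alarm in much greater generality;
in particular, Ramdas \cite[Appendix~F]{Ramdas:2026} considers repeated alarms.
However, bounds on the means do not by themselves control the almost sure frequency
\cite[Remark~4.4]{Vovk:2019}.
We know of no earlier proofs of the two results that are simpler than Vovk's,
and our comparisons are with the arXiv text of \cite{Vovk:2019}.

\section{Conformal martingales}
\label{sec:martingales}

We use the definitions of \cite{Vovk:2019}.
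The observations $z_1,z_2,\dots$ belong to a measurable space $\mathbf{Z}$.
A \emph{nonconformity measure} $A$ measurably assigns to each finite sequence $(z_1,\dots,z_n)$
a sequence of \emph{scores} $(\alpha_1,\dots,\alpha_n)\in\R^n$.
It is required to be \emph{equivariant}:
permuting the observations permutes the scores in the same way.
The $n$th \emph{p-value} is
\begin{equation}\label{eq:p}
  p_n
  :=
  \frac{|\{i\le n:\alpha_i>\alpha_n\}|+\theta_n|\{i\le n:\alpha_i=\alpha_n\}|}{n},
\end{equation}
where the scores are $A(z_1,\dots,z_n)$.
The numbers $\theta_1,\theta_2,\dots$ are uniform on $[0,1]$
and independent of each other and of the observations.

A \emph{betting martingale} is a measurable $[0,\infty]$-valued function $F$
on the finite sequences of elements of $[0,1]$ that always satisfies
\begin{equation}\label{eq:betting}
  \int_0^1 F(u_1,\dots,u_{n-1},u)\dd u=F(u_1,\dots,u_{n-1}).
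\end{equation}
A pair $(A,F)$ defines the (nonnegative) \emph{conformal martingale}
$S_n:=F(p_1,\dots,p_n)$, $n=0,1,\dots$.

The following lemma and the idea of proving it backwards in time
come from \cite{Vovk:2002,Vovk/etal:book};
see also \cite[Theorem~8.2]{Angelopoulos/etal:2024}.
Observations are \emph{exchangeable} if permuting them does not change their joint distribution,
as is the case for IID observations.

\begin{lemma}\label{lem:uniform}
  If $z_1,\dots,z_N$ are exchangeable,
  then $(p_1,\dots,p_N)$ is uniformly distributed on $[0,1]^N$.
\end{lemma}

\begin{proof}
  Shuffling the observations preserves their distribution.
  It therefore suffices to consider $z_i=x_{\pi(i)}$,
  where $x_1,\dots,x_N$ are fixed and $\pi$ is a uniformly random permutation.
  We use induction on $N$, the case $N=0$ being vacuous.

  Consider a value that is equal to $b\ge1$ of the scores $A(x_1,\dots,x_N)$
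  and is exceeded by $a$ of them.
  By equivariance, it is the score of $z_N$ with probability $b/N$,
  and in that case $p_N$ is uniform on $[a/N,(a+b)/N]$.
  These intervals tile $[0,1]$, and so $p_N$ is uniform.

  Now condition on $\pi(N)$ and $\theta_N$, which determine $p_N$.
  The other $N-1$ observations are still in a uniformly random order,
  and so, by induction, $(p_1,\dots,p_{N-1})$ is conditionally uniform on $[0,1]^{N-1}$.
\end{proof}

\section{False alarms in multistage detection}
\label{sec:SR}

Fix a threshold $c>1$ and a positive conformal martingale $S$ with $S_0<\infty$.
The \emph{conformal Shiryaev--Roberts procedure} raises its alarms at the times
\[
  \tau_k
  :=
  \min\left\{n>\tau_{k-1}:\sum_{i=\tau_{k-1}}^{n-1}\frac{S_n}{S_i}\ge c\right\},
  \quad k\in\N:=\{1,2,\dots\},
\]
where $\tau_0:=0$ and $\min\emptyset:=\infty$.
The \emph{conformal CUSUM procedure} has a maximum in place of the sum.
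For either procedure, let $A_n:=\max\{k:\tau_k\le n\}$ count the alarms up to time $n$.

\begin{proposition}\label{prop:SR}
  Suppose the observations are IID.
  For both procedures,
  \begin{equation}\label{eq:mgf}
    \Expect\left((1+tc)^{A_n}\right)\le(1+t)^n
    \quad\text{for all $t>0$ and $n\in\N$},
  \end{equation}
  and
  \begin{equation}\label{eq:frequency}
    \limsup_{n\to\infty}\frac{A_n}{n}\le\frac1c
    \quad\text{a.s.}
  \end{equation}
\end{proposition}

The statement \eqref{eq:frequency} is Vovk's.
To interpret \eqref{eq:mgf}, notice that it would be an equality
if an alarm were raised at each step independently with probability $1/c$.
Thus false alarms obey the same Chernoff bound \cite{Chernoff:1952} on the upper tail
as Bernoulli trials do.

\begin{proof}[Proof of Proposition~\ref{prop:SR}]
  Set $R_n:=\sum_{i=\sigma}^{n-1}S_n/S_i$,
  where $\sigma$ is the time of the last alarm strictly before $n$ (or 0 if there is none).
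  Either procedure can raise an alarm at time $n$ only if $R_n\ge c$.
  Let $Q_n$ be the amount carried over to the next step:
  $Q_n:=0$ if $n=0$ or there is an alarm at time $n$, and $Q_n:=R_n$ otherwise.
  Then $R_n=(Q_{n-1}+1)S_n/S_{n-1}$.
  If $\GGG_n$ is the $\sigma$-algebra generated by $p_1,\dots,p_n$,
  Lemma~\ref{lem:uniform} and \eqref{eq:betting} give
  \begin{equation}\label{eq:drift}
    \Expect(R_n\mid\GGG_{n-1})=Q_{n-1}+1.
  \end{equation}

  The key inequality is
  \[
    W_n:=(1+tc)^{A_n}(1+tQ_n)\le(1+tc)^{A_{n-1}}(1+tR_n).
  \]
  If there is no alarm at time $n$, it is an equality,
  and if there is one, it says that $c\le R_n$.
  By \eqref{eq:drift},
  \[
    \Expect(W_n\mid\GGG_{n-1})
    \le(1+tc)^{A_{n-1}}(1+tQ_{n-1}+t)
    \le(1+t)W_{n-1}.
  \]
  Since $W_0=1$, we obtain $\Expect W_n\le(1+t)^n$, and \eqref{eq:mgf} follows.

  Given $a>1/c$, take $t>0$ so small that $(1+tc)^a=1+act+O(t^2)$ exceeds $1+t$.
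  By Markov's inequality,
  \[
    \Prob(A_n\ge an)\le\left(\frac{1+t}{(1+tc)^a}\right)^n,
  \]
  which is summable in $n$.
  By the Borel--Cantelli lemma, $\limsup_n A_n/n\le a$ a.s.
  Letting $a\downarrow1/c$ along a sequence gives \eqref{eq:frequency}.
\end{proof}

The proof works for any positive martingale in any filtration.
Exponential supermartingales are a standard tool for counting events
whose conditional probabilities are under control
(see, e.g., \cite[Appendix~B]{Vovk/etal:2024}).
Here the conditional probability of an alarm can be as large as 1,
and the role of the factor $1+tQ_n$ is to pay for such alarms in advance.

\begin{remark}
  The other validity result of \cite{Vovk:2019} (Proposition~4.1 and Corollary~4.2)
  is $\Expect\tau_1\ge c$.
  For it we keep the classical argument (cf.\ \cite{Pollak:1987}).
  Since $c(A_n-A_{n-1})+Q_n\le R_n$,
  \eqref{eq:drift} shows that $cA_n+Q_n-n$ is a supermartingale starting from 0.
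  Stopping it at $\tau_1\wedge n$ gives
  $c\Prob(\tau_1\le n)\le\Expect(\tau_1\wedge n)\le\Expect\tau_1$.
  If $\Expect\tau_1<\infty$, the left-hand side tends to $c$ as $n\to\infty$.
\end{remark}

\section{Conformal probability and volume}
\label{sec:probability}

From now on $\mathbf{Z}=\{0,1\}$ and $\Omega:=\{0,1\}^N$ for some $N\in\N$.
Let $B_p$ be the Bernoulli distribution with parameter $p$.
The \emph{upper IID}, \emph{exchangeability}, and \emph{conformal probabilities}
of $E\subseteq\Omega$ are
\begin{align}
  \UiidP(E)&:=\sup_{p\in[0,1]}B_p^N(E),
  \qquad
  \UEP(E):=\sup_P P(E),\notag\\
  \UCP(E)&:=\inf\{S_0:S_N\ge1\text{ $\theta$-a.s.\ for each }(z_1,\dots,z_N)\in E\},
  \label{eq:UCP}
\end{align}
where $P$ ranges over the exchangeable distributions on $\Omega$
and $S$ over all conformal martingales.
We write $\Omega_k$ for the set of sequences in $\Omega$ with exactly $k$ 1s,
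$U_k$ for the uniform distribution on $\Omega_k$ (which is exchangeable),
and $\vol$ for Lebesgue measure on $[0,1]^N$.

\begin{proposition}[{\cite[Proposition~6.2]{Vovk:2019}}]\label{prop:main}
  For every $E\subseteq\Omega$,
  \[
    \UEP(E)\le\UCP(E)\le N\UEP(E).
  \]
\end{proposition}

The left inequality says that conformal martingales are valid tests of exchangeability,
and the right one that they can imitate any such test at the cost of a factor of $N$.
The imitation will consist of a single bet,
placed on the set of all sequences of p-values that $E$ can produce.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  If $P$ is exchangeable and $S$ is as in \eqref{eq:UCP},
  Lemma~\ref{lem:uniform} and \eqref{eq:betting} give
  $P(E)\le\Expect S_N=\int_{[0,1]^N}F=S_0$.
  This proves the left inequality.

  For the right inequality, use the scores $\alpha_i:=z_i$ and set $k_n:=z_1+\dots+z_n$.
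  As $\theta$ ranges over $(0,1)^N$,
  the p-values \eqref{eq:p} of $\omega=(z_1,\dots,z_N)$ range over an open box $C_\omega$.
  Its $n$th side is $(0,k_n/n)$ if $z_n=1$ and $(k_n/n,1)$ if $z_n=0$.
  \emph{Distinct sequences in the same $\Omega_k$ have disjoint boxes}:
  at the last position $n$ where they differ they have the same $k_n$,
  and so the point $k_n/n$ separates their $n$th sides.

  Let $G_k$ be the union of the boxes $C_\omega$ over $\omega\in E\cap\Omega_k$.
  By disjointness, under $U_k$ the events $(p_1,\dots,p_N)\in G_k$ and $(z_1,\dots,z_N)\in E$
  coincide almost surely.
  Hence $\vol(G_k)=U_k(E)$ by Lemma~\ref{lem:uniform}.
  Now bet on $G:=G_0\cup\dots\cup G_N$:
  \[
    F(u_1,\dots,u_n)
    :=
    \int_{[0,1]^{N-n}}1_G(u_1,\dots,u_N)\dd u_{n+1}\dots\dd u_N,
    \quad n<N,
  \]
  and $F(u_1,\dots,u_n):=1_G(u_1,\dots,u_N)$ for $n\ge N$.
  This is a betting martingale by Fubini's theorem, and $S_N=1$ $\theta$-a.s.\ on $E$.
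  Therefore,
  \begin{equation}\label{eq:union}
    \UCP(E)\le S_0=\vol(G)\le\sum_{k=0}^N U_k(E).
  \end{equation}
  If $0\dots0\notin E$, the term with $k=0$ vanishes and each of the other $N$ terms is at most $\UEP(E)$.
  If $0\dots0\in E$, then $\vol(G)\le1=\UEP(E)$.
\end{proof}

\begin{remark}
  The argument for the left inequality, the choice of scores,
  and the passage through $\sum_kU_k(E)$ are taken from \cite{Vovk:2019}.
  Betting on an event by following its conditional probability goes back to Ville \cite{Ville:1939}.
  The simplification comes from the disjointness of the boxes.
  It lets Lemma~\ref{lem:uniform}, which the left inequality needs anyway,
  also determine the price of the bet.
\end{remark}

\subsection*{Comparison with IID probability}

Vovk combines Proposition~\ref{prop:main} with an estimate based on Stirling's formula
to obtain $\UCP(E)\le1.5N^{1.5}\UiidP(E)$.
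It is easier, and for $N\ge2$ more accurate, to bypass $\UEP$.

\begin{proposition}\label{prop:iid}
  For every $E\subseteq\Omega$, $\UCP(E)\le(N+1)\UiidP(E)$.
\end{proposition}

\begin{proof}
  We have $B_p^N=\sum_k\binom Nk p^k(1-p)^{N-k}U_k$.
  By the beta integral, each coefficient has integral $1/(N+1)$ over $p\in[0,1]$,
  as Bayes \cite{Bayes:1763} observed.
  So the sum in \eqref{eq:union} equals $(N+1)\int_0^1B_p^N(E)\dd p$,
  which is at most $(N+1)\UiidP(E)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Given the uniformity of conformal p-values,
each of the two results of \cite{Vovk:2019} needs only one further observation.
For validity, it is that $(1+tc)^{A_n}(1+tQ_n)$ grows on average by a factor of at most $1+t$ per step.
For efficiency, it is that sequences with the same number of 1s
can be told apart by their p-values.

Vovk \cite[Section~7]{Vovk:2019} asks for exact bounds on $\UCP$ in terms of $\UiidP$ and $\UEP$.
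Appendix~\ref{sec:sharp} shows that the best factor is $N+O(1)$ in both cases.
We have not determined its exact value for a given $N$.

\appendix
\section{Optimality of the factor $N$}
\label{sec:sharp}

The union bound \eqref{eq:union} looks crude,
but in the worst case no nonconformity measure does much better.
In both appendices we use the equality $\UEP(E)=\max_kU_k(E)$,
which holds because the exchangeable distributions on $\Omega$ are the mixtures of $U_0,\dots,U_N$.

\begin{proposition}\label{prop:sharp}
  For all sufficiently large $N$, there is a nonempty $E\subseteq\Omega$ such that
  \[
    \UCP(E)\ge(N-21)\UEP(E)\ge(N-21)\UiidP(E).
  \]
\end{proposition}

We make no attempt to optimize the constant 21.
The proof uses McDiarmid's inequality \cite{McDiarmid:1989}:
if $X$ is a function of finitely many independent random variables
and changing the $i$th of them changes $X$ by at most $d_i$,
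then $\Prob(|X-\Expect X|\ge\delta)\le2\exp(-2\delta^2/\sum_id_i^2)$ for all $\delta>0$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
  Only the first inequality needs a proof.
  For any nonconformity measure $A$,
  the p-values of a fixed $\omega\in\Omega$ are uniform on an open box $C^A_\omega$.
  The condition in \eqref{eq:UCP} forces $F\ge1$ almost everywhere on $C^A_\omega$ for each $\omega\in E$.
  Hence
  \[
    \UCP(E)\ge\inf_A V_A,
    \quad\text{where }
    V_A:=\vol\Bigl(\bigcup_{\omega\in E}C^A_\omega\Bigr).
  \]
  By equivariance, the boxes depend on $A$ only through
  how the scores of 0 and 1 compare for each pair $(n,k_n)$ with $0<k_n<n\le N$.
  Breaking a tie replaces a side $(0,1)$ by a subinterval and so cannot increase $V_A$.
  It therefore suffices to consider at most $2^{N^2}$ measures $A$, all without such ties.
  For each of them the boxes $C^A_\omega$, $\omega\in\Omega_k$, are disjoint,
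  as in the proof of Proposition~\ref{prop:main}.
  By Lemma~\ref{lem:uniform}, they have volume $1/\binom Nk$ each and cover almost all of $[0,1]^N$.

  Let $K:=\{10,\dots,N-10\}$ and $\epsilon:=N^{-2}$.
  Put each element of $\bigcup_{k\in K}\Omega_k$ into $E$ independently with probability $\epsilon$.
  Then $\Expect U_k(E)=\epsilon$ for $k\in K$.
  Since almost every point of the cube lies in exactly one box for each $k$,
  \[
    \Expect V_A=1-(1-\epsilon)^{N-19}\ge(N-19)\epsilon-N^2\epsilon^2/2=(N-19.5)\epsilon.
  \]
  Adding or removing one $\omega\in\Omega_j$ changes each of the variables $V_A$ and $U_k(E)$
  by at most $1/\binom Nj$.
  The squares of these bounds sum to $\sum_{j\in K}1/\binom Nj\le N/\binom N{10}$.
  So the probability that at least one of the variables deviates from its mean by $N^{-3}$ or more
  is at most
  \[
    2\left(2^{N^2}+N\right)\exp\left(-2N^{-7}\binom N{10}\right),
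  \]
  which tends to 0.
  For large $N$ there is thus a set $E$
  with $\UCP(E)\ge(N-20)\epsilon$ and $0<\UEP(E)\le(1+1/N)\epsilon$.
  Finally, $(N-21)(1+1/N)\le N-20$.
\end{proof}

\section{IID and exchangeability probabilities}
\label{sec:IID}

The remaining efficiency result of \cite{Vovk:2019} is its Proposition~5.3,
which is the following statement with $1.5\sqrt N$ in place of $\sqrt{2N}$.
We did not need it above, but it too can be proved without Stirling's formula.

\begin{proposition}\label{prop:sqrt}
  For every $E\subseteq\Omega$,
  $\UiidP(E)\le\UEP(E)\le\sqrt{2N}\UiidP(E)$.
\end{proposition}

The constant $\sqrt2$ is attained for $N=2$ and $E=\{(0,1)\}$ \cite[Remark~5.4]{Vovk:2019}.
The estimate $h\ge1/\sqrt8$ in the proof is classical
(see, e.g., \cite[Lemma~17.5.1]{Cover/Thomas:2006}),
and the series is the one used by Robbins \cite{Robbins:1955}.

\begin{proof}[Proof of Proposition~\ref{prop:sqrt}]
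  The left inequality holds because $B_p^N$ is exchangeable.
  Since $B_{k/N}^N(E)\ge B_{k/N}^N(\Omega_k)U_k(E)$,
  the right one will follow from $B_{k/N}^N(\Omega_k)\ge1/\sqrt{2N}$.
  This is trivial for $k\in\{0,N\}$.
  For $k,l\in\N$, set
  \[
    h(k,l):=\binom{k+l}{k}\frac{k^{k+1/2}\,l^{l+1/2}}{(k+l)^{k+l+1/2}}.
  \]
  Then $h(k+1,l)/h(k,l)=\phi(k)/\phi(k+l)$, where $\phi(x):=(1+1/x)^{x+1/2}$.
  The expansion $\ln\phi(x)=\sum_{j\ge0}(2x+1)^{-2j}/(2j+1)$ shows that $\phi$ is decreasing.
  So the symmetric function $h$ increases in each argument, and $h\ge h(1,1)=1/\sqrt8$.
  With $l:=N-k$,
  \[
    B_{k/N}^N(\Omega_k)=h(k,l)\sqrt{\frac{N}{kl}}
    \ge\frac1{\sqrt8}\cdot\frac{2}{\sqrt N}=\frac1{\sqrt{2N}}.
    \qedhere
  \]
\end{proof}

\end{document}
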